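# Context-Based Dynamic Pricing with Separable Demand Models: A Second-Moment Analysis

Claude

*Autonomous unpublished manuscript*

Bu, Simchi-Levi and Wang (2025) consider a seller whose expected demand is $bp+g(x)$, where the slope $b$ is unknown and $g$ is an unknown $k$th-order smooth function of a $d$-dimensional context, with smoothness constant $L$. Their main theorem bounds the $T$-period regret of a random-shock algorithm by $\widetilde{\mathcal O}(\sqrt T\vee(L^2T)^{d/(d+2k)})$. We give a short, self-contained proof for the same algorithm, every $k>0$ and every context distribution. The proof uses second moments and the symmetry of i.i.d. contexts. It needs no concentration inequality, elliptical potential lemma or auxiliary optimization problem. It also shows that finite noise variance suffices, and that refining the bins over time removes all logarithmic factors. We add a matching lower bound for every $k>0$ and apply the same arguments to the model $f(p)+g(x)$.

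*Key words:* separable model, dynamic pricing, leverage score, exchangeability

## 1. Introduction

In a separable demand model, price and context contribute additively to sales, but the seller sees only their sum. A natural strategy is to estimate the price effect, subtract it from past sales, and regress the remainder on the context. Any error in the first estimate then enters every response of the regression. The regression may amplify this error, because a fitted polynomial can be unstable when the observed contexts are badly placed.

Controlling this amplification is the central difficulty in Theorem 1 of Bu, Simchi-Levi and Wang (2025), henceforth BSW. They regard a mean-square bound on the slope error as insufficient. They therefore prove an exponential tail bound and combine it with tools from linear bandits and a linear program. We show that the mean-square bound is enough. It holds conditionally on the contexts, and the amplification is bounded by a function of the contexts whose mean is bounded by a constant.

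### 1.1. Model and Research Questions

In period $t=1,\dots,T$, the seller sees a context $x_t\in[0,1]^d$, posts a price $p_t\in[\underline p,\overline p]\subset[0,\infty)$, and observes the demand
$$D_t=f(p_t)+g(x_t)+\varepsilon_t .$$
The contexts are i.i.d. with an arbitrary unknown distribution. The noises are i.i.d. and independent of the contexts, with mean zero and variance at most $\sigma^2$. This includes the $\sigma^2$-sub-Gaussian noise of BSW. A policy chooses $p_t$ using the past observations, $x_t$ and independent randomness. Its loss in period $t$ and its regret are
$$r_t=\max_{p\in[\underline p,\overline p]}p\,(f(p)+g(x_t))-p_t\,(f(p_t)+g(x_t)),\qquad R(T)=\sum_{t=1}^T\mathbb E[r_t].$$
Our question is: *can the regret guarantee of BSW be proved, at every smoothness level, from variance calculations alone?*

### 1.2. Main Results and Contributions

The answer is yes. Table 1 compares the results, with $\alpha=d/(d+2k)$.

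**Separable model with linear pricing effect (SMLPE).** Our main contribution is the proof of Theorem 1, whose part (a) contains BSW's Theorem 1. The whole proof is in Appendices A.1 and A.2. Theorem 2 extends their lower bound from $k\le1$ to all $k>0$.

**Separable model with non-parametric effects (SMNPE).** The two lemmas used for SMLPE also give upper and lower bounds when $f$ is non-parametric.

**Highlights of technical contributions.** Let $n$ be the number of past contexts in the current bin, and let $h$ be the ridge leverage of the current context. The regression amplifies a squared error in its responses by at most $nh$. The leverages within a bin sum to at most a constant, and by symmetry the current context receives an average share. Hence $\mathbb E[nh]=\mathcal O(1)$, and each period can be analyzed separately.

**Table 1. Comparison of regret bounds**

| | BSW | This paper |
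|---|---|---|
| SMLPE, fixed bins | $\widetilde{\mathcal O}(\sqrt T\vee(L^2T)^\alpha)$ | $\mathcal O(\sqrt T+(L^2T)^\alpha\log T)$ |
| SMLPE, refined bins | not considered | $\mathcal O(\sqrt T\vee(L^2T)^\alpha)$ |
| SMLPE, noise assumption | sub-Gaussian | finite variance |
| SMLPE, $\Omega(\sqrt T\vee(L^2T)^\alpha)$ † | $k\le1$ | all $k>0$ |
| SMNPE, Lipschitz $f$ | $\widetilde{\mathcal O}(T^{3/4}\vee\sqrt{T(L^2T)^\alpha})$ | $\mathcal O(T^{3/4}\sqrt{\log T}+\sqrt{T(L^2T)^\alpha})$ |
| SMNPE, $\Omega(\sqrt{T(L^2T)^\alpha})$ † | $k\le1$ | all $k>0$ |

† In the range $L\le T^{k/d}$, where these rates are at most $T$.

### 1.3. Literature Review

**Dynamic pricing with demand learning.** Estimating the slope from random price shocks, and the mean-square bound for that estimate, are due to Nambiar et al. (2019). Bu et al. (2022) treat $bp+g(x)$ for $k\le1$ by conditioning on the bins and computing second moments. Theirs is the closest earlier argument, and we keep its outline. It concerns sample averages, whose weights are nonnegative and sum to one, so no amplification occurs.

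For $k>1$, the only proof we know is that of BSW, which builds on Abbasi-Yadkori et al. (2011). The algorithms analyzed here are BSW's, and the Cauchy–Schwarz step that produces $nh$ appears in their Eqs. (EC.8)–(EC.9). Other recent work places the non-parametric component in the price effect (Gong and Zhang 2025) or in a link function (Gong et al. 2026).

Our lower bounds use standard methods. One is Assouad's hypercube (see Tsybakov 2009), as applied by Rigollet and Zeevi (2010), Chen and Gallego (2021) and BSW. The other is the uninformative price of Broder and Rusmevichientong (2012).

**Regression with random design.** Bounding an expected leverage by exchangeability is a known device; see Forster and Warmuth (2002). Our bound on $\mathbb E[h]$ follows the argument of Mourtada and Rosasco (2022, Lemma 2), which we reproduce in full. Kennedy (2023) and Yang et al. (2023) analyze regression on estimated responses by sample splitting, the latter with the Forster–Warmuth estimator.

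In the pricing problem, one adaptively collected sample serves both stages. What we add is the count-weighted bound on $\mathbb E[nh]$, together with the observation that it handles this dependence.

### 1.4. Structure and Notations

Sections 2 and 3 treat SMLPE and SMNPE. Section 4 compares the proofs and Section 5 concludes. We write $\wedge$ and $\vee$ for minimum and maximum, $\|\cdot\|$ for the Euclidean norm, and $\preceq$ for the semidefinite order. For $u\in\mathbb N^d$, the symbols $|u|$, $u!$, $x^u$ and $\partial^u$ have their usual multi-index meanings. Our $k$ is BSW's $k_g$.

## 2. Separable Model with Linear Pricing Effect (SMLPE)

Let $f(p)=bp$, where $b$ lies in a known interval $[\underline b,\overline b]\subset(-\infty,0)$. As in BSW, the optimal price $-g(x)/(2b)$ is assumed to lie in $[\underline p,\overline p]$ for every $x$. Let $\ell$ be the largest integer strictly below $k$.

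**Assumption 1.** *The function $g$ belongs to $\mathcal G_d(k,L)$. That is, it is $\ell$ times differentiable on $[0,1]^d$, and $|\partial^ug(x)-\partial^ug(y)|\le L\|x-y\|^{k-\ell}$ for all $x,y$ and all $|u|=\ell$.*

Let $\theta(x)=(\partial^ug(x)/u!)_{|u|\le\ell}\in\mathbb R^q$, where $q=\binom{d+\ell}{d}$, and put $B=\max_x\|\theta(x)\|$. The letter $C$ denotes constants that depend only on $d,k,\sigma,B$, the price and slope ranges, and the ridge parameter $\lambda$ below. BSW's constants also depend on $B$, through $\|\theta^*\|$ in their Eq. (EC.13).

### 2.1. Algorithm and Regret Upper Bound

**Local polynomial regression.** Partition $[0,1]^d$ into $M^d$ cubes of side $1/M$, called bins. Let $c(x)$ be the center of the bin containing $x$, and put $\phi_s=((x_s-c(x_s))^u)_{|u|\le\ell}$. Let $S$ be the set of periods $s<t$ for which $x_s$ shares a bin with $x_t$. Given responses $y_s$ and $\lambda>0$, the prediction of $g(x_t)$ is
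$$\hat g_t=\phi_t^\top V^{-1}\sum_{s\in S}y_s\phi_s,\qquad V=\lambda I+\sum_{s\in S}\phi_s\phi_s^\top. \tag{1}$$

**Pricing with random shock.** Put $\delta_t=\kappa t^{-1/4}$, where $\kappa=1\wedge\frac{\overline p-\underline p}{2}$.

> **Algorithm 1.** The inputs are $\lambda>0$ and positive integers $M_1,M_2,\dots$. Start from $\hat b_1=(\underline b+\overline b)/2$. In period $t$:
>
> 1. Compute $\hat g_t$ from (1), with $M=M_t$ and $y_s=D_s-\hat b_tp_s$.
> 2. Let $p_t^g$ be the projection of $-\hat g_t/(2\hat b_t)$ onto $[\underline p+\delta_t,\overline p-\delta_t]$.
> 3. Draw $\Delta_t=\pm\delta_t$ with an independent fair sign, post $p_t=p_t^g+\Delta_t$, and observe $D_t$.
> 4. Let $\hat b_{t+1}$ be the projection of $\sum_{s\le t}\Delta_sD_s\big/\sum_{s\le t}\delta_s^2$ onto $[\underline b,\overline b]$.

With constant $M_t$, this is BSW's Algorithm 1. The factor $\kappa$ only keeps the interval in step 2 nonempty, and it equals one whenever all of their intervals are nonempty.

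**Theorem 1.** *Under Assumption 1, if $M_t^{d+2k}\ge L^2t$, then Algorithm 1 satisfies*
$$\mathbb E[r_t]\le C\Big(\frac1{\sqrt t}+\frac{M_t^d}{t}\Big). \tag{2}$$
*In particular:*

*(a) If $M_t=\lceil(L^2T)^{1/(d+2k)}\rceil$ for all $t\le T$, then $R(T)\le C\big(\sqrt T+(L^2T)^{\frac d{d+2k}}\log(eT)\big)$.*

*(b) If $M_t=\lceil(L^2t)^{1/(d+2k)}\rceil$, then $R(T)\le C\big(\sqrt T+(L^2T)^{\frac d{d+2k}}\big)$ for every $T$.*

Part (a) uses BSW's tuning and gives their theorem. Part (b) reassigns past observations to finer bins as $t$ grows, and does not require knowledge of $T$. The proof, in Appendix A.1, rests on the following lemma, proved in Appendix A.2.

**Lemma 1.** *Let Assumption 1 hold, fix $t$ and $M$, and write $X=(x_1,\dots,x_t)$. Suppose $y_s=g(x_s)+\varepsilon_s+e_s$ for $s<t$, where the $e_s$ are any random variables with $\mathbb E[\max_{s<t}e_s^2\mid X]\le\nu$ almost surely, for a constant $\nu\ge0$. Then the prediction (1) satisfies*
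$$\mathbb E[(\hat g_t-g(x_t))^2]\le C\Big(\frac{M^d}{t}+\frac{L^2}{M^{2k}}+\nu\Big).$$

The errors $e_s$ may depend on the contexts and the noises in any way. This allows the same data to be used for estimating both $b$ and $g$.

### 2.2. Regret Lower Bound

Put $A=T\wedge(L^2T)^\alpha$ and $p^\circ=(\underline p+\overline p)/2$.

**Theorem 2.** *Let $k>0$, $\sigma>0$ and $\underline b<\overline b$. There is a constant $c>0$, independent of $T$ and $L$, such that every policy has $R(T)\ge c(\sqrt T\vee A)$ on some SMLPE instance with $g\in\mathcal G_d(k,L)$ and $N(0,\sigma^2)$ noise.*

The truncation at $T$ is necessary, because $r_t\le|\underline b|(\overline p-\underline p)^2$. Theorem 2 is proved in Appendix A.3. Its non-parametric term comes from the next lemma, proved in Appendix A.4, which says that every policy often prices on the wrong side of $p^\circ$.

**Lemma 2.** *Let $\sigma>0$, and let $c_0>0$ be sufficiently small in terms of $d,k,\sigma$. There are a number $\eta\in[c_0\sqrt{2^{-d}A/T},\,c_0]$, a context distribution and a finite family $\mathcal U\subset\mathcal G_d(k,L)$ with the following properties.*

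*(i) Each $\tilde g\in\mathcal U$ satisfies $|\tilde g|\le\eta$ everywhere and $|\tilde g(x_t)|=\eta$ almost surely.*

*(ii) For every continuous function $\mu$ and every policy, there is $\tilde g\in\mathcal U$ such that, under mean demand $\mu(p)+\tilde g(x)$ and $N(0,\sigma^2)$ noise,*
$$\sum_{t=1}^T\mathbb P\big((p_t-p^\circ)\,\tilde g(x_t)\le0\big)\ge T/8. \tag{3}$$

## 3. Separable Model with Non-Parametric Effects (SMNPE)

Now let $f$ belong to BSW's class $\mathcal F(k_f,\delta)$. These are the positive functions on $[\underline p,\overline p]$ that satisfy the one-dimensional form of Assumption 1 with parameters $(k_f,\delta)$. As in BSW, the noise is $\sigma^2$-sub-Gaussian and $g\in\mathcal G_d(k,L)$ is normalized by $\mathbb E[g(x_t)]=0$. Here $C$ may also depend on the supremum of $f$ and on its Hölder constant of order $k_f\wedge1$.

### 3.1. Algorithm and Regret Upper Bound

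The following is BSW's Algorithm 4, with their tuning.

> **Algorithm 2.** Set $N=\lceil T^{1/4}\rceil$, $n_0=\lceil\sqrt T\rceil$ and $M=\lceil(L^2T)^{1/(d+2k)}\rceil$. The price grid consists of the midpoints of $N$ equal subintervals of $[\underline p,\overline p]$.
>
> 1. *Exploration.* Cycle through the grid $n_0$ times. Let $\hat f(p)$ be the average demand observed at grid price $p$.
> 2. *Exploitation.* In each remaining period, compute $\hat g_t$ from (1), using only exploitation periods and $y_s=D_s-\hat f(p_s)$. Post a grid price that maximizes $p(\hat f(p)+\hat g_t)$.

**Theorem 3.** *Algorithm 2 satisfies*
$$R(T)\le C\Big(T^{3/4}\sqrt{\log(eT)}+T^{1-(k_f\wedge1)/4}+(L^dT^{d+k})^{\frac1{d+2k}}\Big).$$

For $k_f\ge1$, the first term absorbs the second, and we recover BSW's Theorem 5. This is the range their proof covers; see their Eq. (EC.61). For $k_f<1$, the second term accounts for the larger discretization error. The proof is in Appendix B.1.

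### 3.2. Regret Lower Bound

**Theorem 4.** *Let $k,k_f,\delta,\sigma$ and $\underline p$ be positive. There is a constant $c>0$, independent of $T$ and $L$, such that every policy has $R(T)\ge c\,\big(T\wedge(L^dT^{d+k})^{1/(d+2k)}\big)$ on some SMNPE instance.*

For $L\le T^{k/d}$, this extends BSW's Theorem 6 to all $k>0$. The proof is in Appendix B.2.

## 4. Discussions

Table 2 lists the tools used by the two proofs of the main theorem.

**Table 2. Comparison of the two proofs**

| Task | BSW, Appendix A.1 | This paper |
|---|---|---|
| Slope error | second moment, exponential martingale bound, union bound over periods | second moment |
| Regression noise | self-normalized martingale inequality, union bound over bins | variance of a weighted sum |
| Design matrix | elliptical potential lemma, determinant–trace inequality | a trace and symmetry |
| Effect of the slope error on $\hat g_t$ | linear program solved by KKT conditions | the same trace, weighted by bin counts |
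| Passage to expected regret | accounting for failure events | not needed |

The saving comes from the fact that prices do not affect contexts. Self-normalized inequalities are designed for regressors that depend on past noise. In (1), conditioning on the contexts fixes the regressors and leaves the law of the noise unchanged.

The constant in Theorem 1 is uniform over the model class when $L$ is bounded. Indeed, $|g|\le2|\underline b|\overline p$, and by the Taylor estimate (A.3), every Taylor polynomial of $g$ of degree $\ell$ is within $Ld^k$ of $g$ on the whole cube. Since all norms on polynomials of degree at most $\ell$ are equivalent, $B=\mathcal O(1+L)$. Under the hypotheses of Theorem 2, the minimax regret of SMLPE is therefore
$$\Theta\big(\sqrt T\vee(L^2T)^{d/(d+2k)}\big)$$
for every $k>0$, uniformly over $T\ge1$ and $0<L\le L_0$, for any fixed $L_0$.

## 5. Concluding Remarks

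BSW's main theorem follows from two second-moment calculations and one symmetry argument. The method requires exogenous regressors. It does not apply to their model $f(p)+a^\top x$ (their Theorems 3 and 4), where the algorithm regresses on adaptively chosen prices, and we make no claim about that model.

## Appendix A. Proofs for Statements in Section 2

### A.1. Proof for Theorem 1

Fix $t$, and write $X=(x_1,\dots,x_t)$ and $p_t^*=-g(x_t)/(2b)$.

**Bound the loss by the estimation errors.** Completing the square gives $r_t=|b|(p_t-p_t^*)^2$. The projection in step 2 is nonexpansive and moves $p_t^*$ by at most $\delta_t$. The shock contributes another $\delta_t$, so
$$|p_t-p_t^*|\le2\delta_t+\Big|\frac{\hat g_t}{2\hat b_t}+p_t^*\Big|=2\delta_t+\frac{|\hat g_t-g(x_t)+2p_t^*(\hat b_t-b)|}{2|\hat b_t|}.$$
Since $|\hat b_t|\ge|\overline b|$ and $0\le p_t^*\le\overline p$,
$$r_t\le C\big(t^{-1/2}+(\hat b_t-b)^2+(\hat g_t-g(x_t))^2\big). \tag{A.1}$$

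**Bound the slope error given the contexts.** Write $D_s=b\Delta_s+Z_s$, where $Z_s=bp_s^g+g(x_s)+\varepsilon_s$, and note that $\mathbb E[Z_s^2\mid X]\le C$. For $t\ge2$, the error of the slope estimate before projection is $\sum_{s<t}\Delta_sZ_s/\sum_{s<t}\delta_s^2$.

Given $X$, the shock $\Delta_s$ has mean zero and is independent of $(Z_1,\dots,Z_s,\Delta_1,\dots,\Delta_{s-1})$. The terms $\Delta_sZ_s$ are therefore conditionally orthogonal. Projection cannot increase the error, and $\sum_{s<t}\delta_s^2\ge\kappa^2\sqrt{t-1}$. Hence
$$\mathbb E[(\hat b_t-b)^2\mid X]\le\frac{\sum_{s<t}\delta_s^2\,\mathbb E[Z_s^2\mid X]}{(\sum_{s<t}\delta_s^2)^2}\le\frac C{\sqrt t}. \tag{A.2}$$
The final bound also holds for $t=1$, since $|\hat b_1-b|\le\overline b-\underline b$.

**Bound the total regret.** The responses in step 1 are $y_s=g(x_s)+\varepsilon_s+e_s$, with $e_s=(b-\hat b_t)p_s$. Thus $\max_se_s^2\le\overline p^2(\hat b_t-b)^2$, and by (A.2), Lemma 1 applies with $\nu=C/\sqrt t$. The hypothesis on $M_t$ says that $L^2M_t^{-2k}\le M_t^d/t$. Taking expectations in (A.1) now gives (2).

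It remains to sum (2) over $t$. We have $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{t\le T}t^{-1}\le\log(eT)\le2\sqrt T$. For (a), use $M_t^d\le2^d(1+(L^2T)^\alpha)$. For (b), use $M_t^d\le2^d(1+(L^2t)^\alpha)$ and $\sum_{t\le T}t^{\alpha-1}\le T^\alpha/\alpha$. Q.E.D.

### A.2. Proof for Lemma 1

Put $n=|S|$, $v=V^{-1}\phi_t$, $w_s=v^\top\phi_s$ and $h=\phi_t^\top V^{-1}\phi_t$. All of these are functions of $X$, and $\hat g_t=\sum_{s\in S}w_sy_s$. Expanding $\phi_t=Vv$ and $h=v^\top Vv$ gives
$$\phi_t=\lambda v+\sum_{s\in S}w_s\phi_s,\qquad h=\lambda\|v\|^2+\sum_{s\in S}w_s^2 .$$

**Bound the error given the contexts.** For $x,c\in[0,1]^d$, Taylor's theorem and Assumption 1 give
$$\Big|g(x)-\sum_{|u|\le\ell}\frac{\partial^ug(c)}{u!}(x-c)^u\Big|\le L\|x-c\|^{k-\ell}\sum_{|u|=\ell}\frac{|(x-c)^u|}{u!}\le L\|x-c\|_1^k. \tag{A.3}$$
Let $\theta=\theta(c(x_t))$ and $\rho=L(d/M)^k$. Then $g(x_s)=\theta^\top\phi_s+a_s$ with $|a_s|\le\rho$ for every $s\in S\cup\{t\}$. By the identity for $\phi_t$,
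$$\hat g_t-g(x_t)=\sum_{s\in S}w_s\varepsilon_s-\lambda v^\top\theta+\sum_{s\in S}w_sa_s+\sum_{s\in S}w_se_s-a_t .$$
Given $X$, the five terms have second moments at most $\sigma^2h$, $\lambda B^2h$, $\rho^2nh$, $\nu nh$ and $\rho^2$, respectively. The first bound holds because the noises are centered, mutually independent and independent of $X$, and $\sum_Sw_s^2\le h$. The second uses $\lambda\|v\|^2\le h$. The third and fourth use $(\sum_S|w_s|)^2\le nh$. Therefore
$$\mathbb E[(\hat g_t-g(x_t))^2]\le5\big((\sigma^2+\lambda B^2)\,\mathbb E[h]+(\rho^2+\nu)\,\mathbb E[nh]+\rho^2\big). \tag{A.4}$$

**Average over the contexts.** We now treat all $t$ contexts alike. For $s\le t$, let $I_s$ be the set of indices $i\le t$ for which $x_i$ shares a bin with $x_s$, including $s$ itself. Put
$$W_s=\lambda I+\sum_{i\in I_s}\phi_i\phi_i^\top,\qquad H_s=\phi_s^\top W_s^{-1}\phi_s .$$
The indices in one bin have a common matrix $W$, so their values $H_s$ sum to $\operatorname{tr}(W^{-1}(W-\lambda I))\le q$. Summing over bins, first without weights and then weighting each bin by its count, gives
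$$\sum_{s\le t}H_s\le qM^d,\qquad\sum_{s\le t}|I_s|H_s\le qt .$$
Permuting the contexts permutes the pairs $(|I_s|,H_s)$. As the contexts are i.i.d., these $t$ pairs have the same distribution. Hence $\mathbb E[H_t]\le qM^d/t$ and $\mathbb E[|I_t|H_t]\le q$.

Finally, $\|\phi_t\|^2\le q$ and $V\succeq\lambda I$ imply $W_t=V+\phi_t\phi_t^\top\preceq(1+q/\lambda)V$. Thus $h\le(1+q/\lambda)H_t$. Since $n\le|I_t|$,
$$\mathbb E[h]\le q\Big(1+\frac q\lambda\Big)\frac{M^d}t,\qquad\mathbb E[nh]\le q\Big(1+\frac q\lambda\Big).$$
Substituting these bounds into (A.4) proves the lemma. Q.E.D.

### A.3. Proof for Theorem 2

We use two standard facts. First, run one policy under mean demands $\mu_0$ and $\mu_1$, with the same context distribution and $N(0,\sigma^2)$ noise. By the chain rule, the laws of the first $t$ periods satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac1{2\sigma^2}\sum_{s\le t}\mathbb E_0\big[(\mu_0-\mu_1)^2(p_s,x_s)\big]. \tag{A.5}$$
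Second, $\mathbb P_0(E)+\mathbb P_1(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$ for any two laws and any event $E$ (Bretagnolle and Huber 1979; Lattimore and Szepesvári 2020, Theorem 14.2). In particular,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\tfrac12\quad\Longrightarrow\quad\mathbb P_0(E)+\mathbb P_1(E^c)\ge\tfrac14. \tag{A.6}$$
Let $\beta=|\overline b|$ and $\mu_0(p)=\beta(2p^\circ-p)$, whose optimal price is $p^\circ$.

**The term $A$.** Apply Lemma 2 with $\mu=\mu_0$ and $c_0\le\beta(\overline p-\underline p)$. The optimal price $p^\circ+\tilde g(x)/(2\beta)$ is then feasible. On each event in (3), $r_t\ge\eta^2/(4\beta)$. Hence $R(T)\ge T\eta^2/(32\beta)\ge cA$.

**The term $\sqrt T$.** Let $\mu_1(p)=\mu_0(p)-a(p-p^\circ)$, with $a=c_1T^{-1/4}$. Its slope is $\overline b-a$, and its optimal price is $p^\circ-\omega$, where $\omega=ap^\circ/(2\beta+2a)$. Both are feasible if the constant $c_1\in(0,\sigma\sqrt\beta]$ is small enough.

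Let $R_i$ be the regret under $\mu_i$. If $R_0\ge\sqrt T$, we are done. Otherwise, (A.5) gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=a^2R_0/(2\sigma^2\beta)\le1/2$. On $E_t=\{p_t\le p^\circ-\omega/2\}$, the loss under $\mu_0$ is at least $\beta\omega^2/4$. On its complement, the same is true under $\mu_1$. By (A.6), $R_0+R_1\ge T\beta\omega^2/16\ge c\sqrt T$. Q.E.D.

### A.4. Proof for Lemma 2

Let $m=1\vee\lfloor A^{1/d}\rfloor$, $J=m^d$ and $\eta=c_0\sqrt{J/T}$. Since $2^{-d}A\le J\le T$, the number $\eta$ lies in the stated interval. Let the contexts be uniform on the centers $\xi_1,\dots,\xi_J$ of the bins of side $1/m$.

We take $\mathcal U=\{g_z:z\in\{\pm1\}^J\}$. If $m=1$, let $g_z$ be the constant $\eta z_1$. If $m\ge2$, fix a smooth $\psi:\mathbb R^d\to[0,1]$ with compact support in $(-\frac12,\frac12)^d$ and $\psi(0)=1$, and let
$$g_z(x)=\eta\sum_{j=1}^Jz_j\,\psi(m(x-\xi_j)).$$
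In this case $m^{d+2k}\le L^2T$, so $\eta m^k\le c_0L$. The summands have disjoint supports. Bounding the derivatives of orders $\ell$ and $\ell+1$ therefore gives, for $|u|=\ell$,
$$|\partial^ug_z(x)-\partial^ug_z(y)|\le C_\psi\,\eta m^\ell\,(1\wedge m\|x-y\|)\le C_\psi c_0L\|x-y\|^{k-\ell},$$
where $C_\psi$ depends only on $\psi,d,k$. Thus $g_z\in\mathcal G_d(k,L)$ if $c_0\le1/C_\psi$. In both cases $|g_z|\le\eta$ and $g_z(\xi_j)=\eta z_j$, which proves (i).

For (ii), fix $t$ and $j$, condition on $x_t=\xi_j$, and pair the sign vectors that differ only in coordinate $j$. The conditioning does not affect earlier periods, and $p_t$ is drawn from the past by the same rule under both vectors. By (A.5), the divergence between the two laws of the past and $p_t$ is
$$\frac{t-1}{J}\cdot\frac{(2\eta)^2}{2\sigma^2}\le\frac{2c_0^2}{\sigma^2}\le\frac12,$$
provided $c_0\le\sigma/2$. Apply (A.6) with $E=\{p_t\le p^\circ\}$, taking $\mathbb P_0$ to be the law with $z_j=1$. The two conditional probabilities of $\{(p_t-p^\circ)g_z(x_t)\le0\}$ sum to at least $1/4$. Averaging over pairs and over $j$, and summing over $t$, shows that the left side of (3) has average at least $T/8$ over $\mathcal U$. Q.E.D.

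## Appendix B. Proofs for Statements in Section 3

### B.1. Proof for Theorem 3

Exploration costs at most $Cn_0N\le CT^{3/4}$, so assume $n_0N<T$. Let $\zeta$ be the maximum of $|\hat f-f|$ over the grid. At each grid price, $\hat f-f$ is an average of $n_0$ independent centered variables $g(x_s)+\varepsilon_s$. By Hoeffding's lemma, these are $(B^2+\sigma^2)$-sub-Gaussian. Hence
$$\mathbb P(\zeta^2>y)\le1\wedge2N\exp\Big(-\frac{n_0y}{2(B^2+\sigma^2)}\Big).$$
Integrating over $y$ gives $\mathbb E[\zeta^2]\le C\log(eT)/\sqrt T$.

Suppose period $t$ is the $\tau$th exploitation period. Restricting prices to the grid costs at most $CN^{-(k_f\wedge1)}$. At every grid price, the estimated revenue is within $\overline p(\zeta+|\hat g_t-g(x_t)|)$ of the true revenue. Therefore
$$r_t\le CN^{-(k_f\wedge1)}+2\overline p\big(\zeta+|\hat g_t-g(x_t)|\big).$$
The response errors $e_s=f(p_s)-\hat f(p_s)$ are bounded by $\zeta$, which is independent of the exploitation contexts. Apply Lemma 1 to the first $\tau$ exploitation periods, with $\nu=\mathbb E[\zeta^2]$. Since $L^2M^{-2k}\le M^d/\tau$, Jensen's inequality gives
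$$\mathbb E[r_t]\le C\Big(T^{-(k_f\wedge1)/4}+T^{-1/4}\sqrt{\log(eT)}+\sqrt{M^d/\tau}\Big).$$
Summing over $\tau\le T$ and using $\sqrt{M^dT}\le C\big(\sqrt T+(L^dT^{d+k})^{1/(d+2k)}\big)$ proves the theorem. Q.E.D.

### B.2. Proof for Theorem 4

As in BSW's construction, we start from a demand curve with constant revenue. Take $\mu(p)=\gamma/p$, with $\gamma>0$ small enough that $\mu\in\mathcal F(k_f,\delta)$. Apply Lemma 2 with $c_0<\gamma/\overline p$. Then $f=\mu+\mathbb E[\tilde g(x_t)]$ and $g=\tilde g-\mathbb E[\tilde g(x_t)]$ form an SMNPE instance with revenue $\gamma+p\,\tilde g(x)$.

The optimal price is $\overline p$ when $\tilde g(x_t)=\eta$, and $\underline p$ when $\tilde g(x_t)=-\eta$. On each event in (3), therefore, $r_t\ge\eta(\overline p-\underline p)/2$. It follows that
$$R(T)\ge\frac{T\eta(\overline p-\underline p)}{16}\ge c\sqrt{AT}=c\,\Big(T\wedge(L^dT^{d+k})^{\frac1{d+2k}}\Big).$$
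Q.E.D.
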